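\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{deff}{Definition}

\newcommand{\fa}{\mathscr F}
\newcommand{\ga}{\mathscr G}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\bigo}{\mathcal O}
\newcommand{\simple}{\mathcal S}
\newcommand{\nd}{\mathsf n}
\newcommand{\sgn}{\mathrm{sgn}}

\title{\textsc{The limit laws of slowly converging urns and stochastic approximation algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which laws the limit of $n^\alpha(X_n-p)$ can have when a stochastic approximation algorithm converges to $p$ with exponent $\alpha<1/2$. For two-color urns with a differentiable urn function, they are exactly the laws that charge both closed half-lines. The normal law is one of them. Under the hypotheses of Renlund's limit theorem, with a matching condition on the variance, the answer changes at $\alpha=1/4$. Below this value every law without an atom at zero occurs, above it exactly the absolutely continuous laws, and at it exactly the laws dominated by countably many doubling measures. We also prove that the limit is never normal if the drift is Lipschitz with a single zero and the step lengths are uniformly controlled.
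\end{abstract}

\tableofcontents

\section{Introduction and preliminaries}\label{prel}

This paper is about a question that Renlund \cite{Ren11} left open: which distributions appear in the limit when a one-dimensional stochastic approximation algorithm converges too slowly to satisfy a central limit theorem? We work in his framework.

\begin{deff}\label{def}
A stochastic approximation algorithm is a process $\{X_n,\ n\geq n_0\}$ in $[0,1]$, adapted to a filtration $\{\fa_n\}$, such that
\[ X_{n+1}-X_n=\gamma_{n+1}[f(X_n)+U_{n+1}]. \]
Here $n_0\geq1$, the sequences $\gamma_n$ and $U_n$ are adapted, and for some constant $K$, a.s.,
\[ 1/K\leq n\gamma_n\leq K,\quad |U_n|\leq K,\quad |f(X_n)|\leq K,\quad |\ex_n(\gamma_{n+1}U_{n+1})|\leq K/n^2, \]
where $\ex_n=\ex(\,\cdot\,|\fa_n)$.
\end{deff}

Throughout, $p\in(0,1)$ and $\alpha\in(0,1/2)$ are fixed. Suppose that $X_n\to p$ a.s.\ and that $f(x)=-h(x)(x-p)$, and put
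\[ \hat\gamma_n=n\gamma_nh(X_{n-1}),\qquad \hat U_n=n\gamma_nU_n. \]
If $\hat\gamma_n$ tends to a number larger than $1/2$, and the conditional variance of $\hat U_n$ to a positive constant, then $\sqrt n(X_n-p)$ has a normal limit determined by these two numbers. Suppose instead that a.s.
\begin{equation}\label{R1}
\hat\gamma_n-\alpha=\bigo(|X_n-p|+1/n).
\end{equation}
Then, by Theorem 2 of \cite{Ren11}, the finite limit
\begin{equation}\label{W}
W=\lim_{n\to\infty} n^\alpha(X_n-p)
\end{equation}
exists a.s. Whenever (\ref{W}) exists a.s., we call the law of $W$ the \emph{limit law} of the algorithm. Renlund expected it to be non-normal and raised the problem of finding it. He showed, by comparing two P\'olya urns, that the local parameters at $p$ do not determine it.

We show that they hardly restrict it. Theorem \ref{real}, in Section \ref{sreal}, says that for every $\alpha$, every $p$ and every initial composition, the limit laws of nonlinear two-color urns are exactly the laws that charge both $(-\infty,0]$ and $[0,\infty)$. In Section \ref{spoly} we deduce that the limit laws of urns with polynomial drift are already dense among all laws. Theorem \ref{class}, in Section \ref{sclass}, describes all limit laws under (\ref{R1}) and the same condition on the variance. It exhibits a second transition, at $\alpha=1/4$, and Section \ref{surn} shows that this transition also occurs among urns. Theorem \ref{tail}, in Section \ref{stail}, proves the expected non-normality for Lipschitz drifts with a single zero. The general tools are collected in Section \ref{slem}.

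The urn model is that of Hill, Lane and Sudderth \cite{HLS}. At time $n$ the urn holds $n$ balls, of which $S_n$ are white, and $X_n=S_n/n$. The initial time $n_0\geq1$ and the integer $S_{n_0}\in[0,n_0]$ are fixed. At each step one ball is added. It is white with probability $F(X_n)$, where $F$ is the \emph{urn function}. This fits Definition \ref{def} with $\gamma_n=1/n$ and $f(x)=F(x)-x$. We call $F$ \emph{admissible} if it is a continuous map $[0,1]\to(0,1)$ with
\[ (F(x)-x)(x-p)<0\ \text{ for }x\neq p,\qquad F'(p)=1-\alpha. \]
For a continuous drift, $X_n$ converges a.s.\ to a zero of the drift (\cite{HLS}, or Theorem 1 of \cite{Ren10}). Hence $X_n\to p$ when $F$ is admissible. The simplest admissible function is
\[ \Lambda(x)=p+(1-\alpha)(x-p). \]

As in \cite{Ren11}, the constant in an almost sure $\bigo$-bound may be random. The letters $c$ and $C$ denote deterministic positive constants that may change from line to line.

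\subsection{Lemmas}\label{slem}

Put
\[ c_n=\frac{\Gamma(n+1)}{\Gamma(n+1-\alpha)},\qquad \kappa_n=\frac{c_{n+1}}{n+1}=\frac{c_n}{n+1-\alpha},\qquad M_n=c_n(X_n-p). \]
Then $c_n=n^\alpha(1+\bigo(1/n))$ and $\kappa_n=n^{\alpha-1}(1+\bigo(1/n))$. Thus $W=\lim M_n$, and
\begin{equation}\label{rec}
M_{n+1}-M_n=\kappa_n\big[(\alpha-\hat\gamma_{n+1})(X_n-p)+\hat U_{n+1}\big].
\end{equation}
For an urn this reads
\begin{equation}\label{urnrec}
M_{n+1}-M_n=\kappa_n[S_{n+1}-S_n-\Lambda(X_n)]=\kappa_n[(F-\Lambda)(X_n)+U_{n+1}].
\end{equation}

\begin{lemma}\label{noise}
Let $\xi_n$ be martingale differences bounded by a constant $K$, and let $\Xi_m=\sup_{n\geq m}|\sum_{k=m}^n\kappa_k\xi_{k+1}|$. Then, with $c=c(\alpha,K)$,
\[ \pr(\Xi_m>t\,|\,\fa_m)\leq2\exp(-ct^2m^{1-2\alpha}). \]
In particular $\Xi_m=\bigo(m^{\alpha-1/2+\epsilon})$ a.s.\ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Use the maximal Azuma--Hoeffding inequality, the bound $\sum_{k\geq m}\kappa_k^2\leq Cm^{2\alpha-1}$, and the Borel--Cantelli lemma.
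\end{proof}

The next two lemmas concern any adapted sequence $M_n$ such that a.s.
\begin{equation}\label{S}
M_{n+1}-M_n=\kappa_n\xi_{n+1}+b_{n+1},\quad \sum|b_n|<\infty,\quad \ex_n\xi_{n+1}^2=\sigma^2+\bigo(n^{-\delta}).
\end{equation}
Here the $\xi_n$ are uniformly bounded martingale differences, and $\sigma>0$ and $\delta\in(0,1/2]$ are constants. We write $W=\lim M_n$. The first proof uses the method of Fournier and Printems \cite{FP}, in the form given to it by Debussche and Romito \cite{DR}.

\begin{lemma}\label{ac}
Assume (\ref{S}). If $b_n=\bigo(n^{\alpha-3/2-\delta})$ on an event $E$, then the measure $\pr(W\in\cdot\,;E)$ is absolutely continuous.
\end{lemma}

\begin{proof}
Given an integer $K$, replace $b_n$ by $0$ whenever $|b_n|>Kn^{\alpha-3/2-\delta}$. Replace $\xi_{n+1}$ by an independent fair $\pm\sigma$ whenever $|\ex_n\xi_{n+1}^2-\sigma^2|>Kn^{-\delta}$. At almost every point of $E$ nothing is changed once $K$ is large. So we may assume that both bounds hold everywhere with deterministic constants, and prove that the law $\nu$ of $W$ is absolutely continuous.

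Let $\rho_m^2=\sigma^2\sum_{k\geq m}\kappa_k^2\asymp m^{2\alpha-1}$, and let $\xi_k^*$ be independent $\mathrm N(0,\sigma^2)$ variables, independent of everything else. Lindeberg's method of replacing one term at a time gives, for $m<n\leq\infty$ and smooth bounded $\varphi$,
\begin{align}
\Big|\ex_m\varphi\Big(\sum_{k=m}^{n-1}\kappa_k\xi_{k+1}\Big)-\ex\varphi\Big(\sum_{k=m}^{n-1}\kappa_k\xi^*_{k+1}\Big)\Big|
&\leq C\sum_{k\geq m}\big(\|\varphi''\|_\infty\kappa_k^2k^{-\delta}+\|\varphi'''\|_\infty\kappa_k^3\big)\nonumber\\
&\leq Cm^{-\delta}\big(\rho_m^2\|\varphi''\|_\infty+\rho_m^3\|\varphi'''\|_\infty\big).\label{lind}
\end{align}
Let $\nd_r$ be the $\mathrm N(0,r^2)$ density, and let $\nu_m$ be the law of $M_m$ convolved with $\nd_{\rho_m}$. Since $\sum_{k>m}|b_k|\leq C\rho_mm^{-\delta}$,
\[ \Big|\int\varphi\,d(\nu-\nu_m)\Big|\leq Cm^{-\delta}\sum_{j=1}^3\rho_m^j\|\varphi^{(j)}\|_\infty. \]
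Take $\varphi=\varphi_0*(\nd_r-\nd_{2r})$ with $|\varphi_0|\leq1$ and $r\leq\rho_m$. Then $\|\varphi^{(j)}\|_\infty\leq Cr^{-j}$, and $|\int\varphi\,d\nu_m|\leq\|(\nd_r-\nd_{2r})*\nd_{\rho_m}\|_1\leq Cr/\rho_m$. Therefore
\[ \|\nu*\nd_r-\nu*\nd_{2r}\|_1\leq C\big(m^{-\delta}(\rho_m/r)^3+r/\rho_m\big). \]
For small $r$, choose $m$ with $r\asymp\rho_mm^{-\delta/4}$. The bound becomes $Cm^{-\delta/4}$, which is of the order of a positive power of $r$. Hence $\nu*\nd_{2^{-k}}$ converges in $L^1$, and its limit is a density of $\nu$.
\end{proof}

Write $B(x,r)=[x-r,x+r]$. A nonzero locally finite measure $\nu$ on $\real$ is \emph{doubling} if $\nu(B(x,2r))\leq C\nu(B(x,r))$ for all $x$ and $r$. The next lemma is a discrete relative of the doubling property of parabolic measure, due to Safonov and Yuan \cite{SY}.

\begin{lemma}\label{doub}
Assume (\ref{S}) with $\alpha=1/4$ and $b_n=\bigo(n^{-5/4})$ a.s. Then the law of $W$ is absolutely continuous with respect to a countable sum of doubling measures.
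\end{lemma}

\begin{proof}
As in the previous proof, we may take the implied constants to be deterministic. For large $k$ put $\ga_k=\fa_{16^k}$ and, for $x\in\real$,
\[ Z_k=2^k(M_{16^k}-x),\qquad \eta_{k+1}=Z_{k+1}-2Z_k,\qquad \zeta_k=2^k(W-M_{16^k}). \]
No constant below depends on $x$. By Lemma \ref{noise}, some $C_0\geq1$ bounds both $\ex(e^{|\eta_{k+1}|}|\ga_k)$ and $\ex(e^{|\zeta_k|}|\ga_k)$. The contribution of the $b_n$ to $\eta_{k+1}$ is bounded by a constant, which we write as $D_0-1$. By (\ref{lind}), the conditional law of the rest tends to a fixed non-degenerate normal law, uniformly in the past. So for each $D\geq D_0$ there is $c(D)>0$ such that, for all large $k$,
\begin{equation}\label{enter}
\pr(|Z_{k+1}|\leq D_0\,|\,\ga_k)\geq c(D)\quad\text{on }\{|Z_k|\leq D\}.
\end{equation}
Let $c_*=c(D_0)$. Take any $D\geq D_0$ with $C_0e^{-D}\leq c_*/2$, and then $k_0$ such that (\ref{enter}) holds for both $D$ and $D_0$ when $k\geq k_0$.

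Let $I$ be a half-open dyadic interval of length $2^{-k_0}$, and let $I^*$ be its closed $(D-1)2^{-k_0}$-neighborhood. Put $E=\{M_{16^{k_0}}\in I\}$ and $\nu_I=\pr(W\in\cdot\,;E)$. Fix $x\in I^*$, so that $|Z_{k_0}|\leq D$ on $E$, and put $P_j=\pr(E,\,|Z_j|\leq D)$.

On $\{|Z_k|>D\}$ we have
\[ \ex(e^{-|Z_{k+1}|}|\ga_k)\leq C_0e^{-2|Z_k|}\leq(c_*/2)e^{-|Z_k|}. \]
Also $\pr(|W-x|\leq2^{-l}\,|\,\ga_l)\leq eC_0e^{-|Z_l|}$. Splitting according to the last $j\leq l$ with $|Z_j|\leq D$, we get for $l\geq k_0$
\begin{equation}\label{upper}
\nu_I(B(x,2^{-l}))\leq C\sum_{j=k_0}^lP_j(c_*/2)^{l-j}.
\end{equation}

For a lower bound, fix $m\geq1$ with $2^{m-1}\geq D_0+\ln(2C_0)$. On $\{|Z_{l+m}|\leq D_0\}$ we have $|W-x|\leq2^{-l-1}$ with conditional probability at least $1/2$. By (\ref{enter}), for every $j\in[k_0,l]$,
\[ \nu_I(B(x,2^{-l-1}))\geq\tfrac12P_j\,c(D)\,c_*^{\,l+m-j-1}. \]
Inserting this in (\ref{upper}) and summing a geometric series gives
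\[ \nu_I(B(x,2^{-l}))\leq C\nu_I(B(x,2^{-l-1})),\qquad x\in I^*,\ l\geq k_0. \]

For $x\in I^*$ and small $r$, the set $B(x,r)\cap I^*$ contains a ball of radius $r/2$, so its measure is comparable with $\nu_I(B(x,r))$. Extend $\nu_I|_{I^*}$ to $\real$ by repeated reflection in the endpoints of $I^*$. The extension satisfies the doubling inequality for small radii, and by periodicity for all radii. It is therefore doubling or zero.

The sum of these extensions over $I$ dominates $\pr(W\in\cdot\,;|\zeta_{k_0}|\leq D-1)$, which has mass at least $1-C_0e^{1-D}$. Now let $D$ run through the large integers.
\end{proof}

The last lemma is the only arithmetic input. Let $\chi(t)=1$ if $t$ is a prime, and $\chi(t)=0$ for all other real $t$.

\begin{lemma}\label{primes}
Fix an integer $J\geq2$ and numbers $C,\epsilon>0$, and put
\[ \Delta_k=\frac1{4\ln k}+\sum_{j=2}^J\frac{\chi(k/j)}{j^2}-\frac{\chi(k)}2. \]
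There is $N$ such that, whenever $N\leq m\leq n$ and $\omega_m,\dots,\omega_n$ are positive numbers with $|\omega_{k+1}-\omega_k|\leq C\omega_k/k$,
\[ \sum_{k=m}^n\omega_k\Delta_k\leq\epsilon\Big(\frac{m\omega_m}{\ln m}+\frac{n\omega_n}{\ln n}\Big). \]
\end{lemma}

\begin{proof}
Let $\lambda=1/4-\sum_{j=2}^Jj^{-3}$. This is positive, because $\sum_{j\geq2}j^{-3}<0.21$. By the prime number theorem, $E_n=\sum_{k=2}^n(\Delta_k+\lambda/\ln k)$ is $o(n/\ln n)$. Summation by parts gives
\[ \sum_{k=m}^n\omega_k\Delta_k=\omega_nE_n-\omega_mE_{m-1}+\sum_{k=m}^{n-1}(\omega_k-\omega_{k+1})E_k-\lambda\sum_{k=m}^n\frac{\omega_k}{\ln k}. \]
For large $m$ the last two terms have a negative sum, and the first two obey the stated bound.
\end{proof}

\section{A realization theorem}\label{sreal}

Precise information about the limit law has mainly been obtained for urns in which the probability of a draw is linear in the composition. Freedman \cite{Fre} proved non-normality for Friedman's urn. Chauvin, Pouyanne and Sahnoun \cite{CPS} and Chauvin, Mailler and Pouyanne \cite{CMP} studied the limit laws of large balanced urns and their densities. For the elephant random walk, Gu\'erin, Laulin, Raschel and Simon \cite{GLRS} found the exact tails, and Trinas and Valle \cite{TV} proved a local limit theorem. Maulik, Roy and Sadhukhan \cite[Open Problem 2.12]{MRS} ask what can be said when the urn function is nonlinear. An inverse problem of a different kind, in which the large deviation rate is prescribed, is treated by Franchini \cite{Fra}.

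\begin{theorem}\label{real}
Fix $\alpha\in(0,1/2)$, $p\in(0,1)$ and the initial composition. A probability measure $\mu$ on $\real$ is the limit law of an urn with an admissible urn function if and only if
\begin{equation}\label{both}
\mu((-\infty,0])>0\quad\text{and}\quad\mu([0,\infty))>0.
\end{equation}
The urn function can be chosen differentiable on $[0,1]$, infinitely differentiable off $p$, and H\"older continuous with exponent $\alpha/2$.
\end{theorem}

For example, an urn that starts with one ball of each color can have $n^\alpha(X_n-p)$ converge a.s.\ to a standard normal variable, to a Cauchy variable, or to a fair $\pm1$.

The urn function does not see the time. However, a proportion $s/q$ with $q$ prime cannot occur before time $q$, so narrow bumps of $F$ at such fractions act as a time-dependent control. The difficulty is that a bump is met again at the times $2q,3q,\dots$, and these echoes are together more frequent than the primes. We shall choose the heights of the bumps so that the direct effect outweighs all echoes. The divergence of $\sum1/q$ then lets arbitrarily small bumps move $M_n$ over any distance on either side of zero. We prepare the proof with four lemmas.

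Let $\simple$ be the convex set of admissible $C^\infty$ functions that agree with $\Lambda$ near $p$. We run all urns with the same independent uniform variables $\Upsilon_n$, adding a white ball when $\Upsilon_n\leq F(X_n)$. A superscript indicates the urn function. Two paths cannot cross without meeting, so $F\leq G$ implies $S_n^F\leq S_n^G$. Fix a smooth $\psi\geq0$ that vanishes near $p$ and is positive at some proportion in $(0,1)$ that the urn can reach.

\begin{lemma}\label{simple}
Let $F\in\simple$.
\begin{itemize}
\item[(i)] The limit $W^F$ exists a.s., and its distribution function is continuous and strictly increasing.
\item[(ii)] The number $\pi(F)=\pr(W^F>0)$ is continuous along segments in $\simple$. For small $|\theta|$ we have $F+\theta\psi\in\simple$, and $\pi(F+\theta\psi)$ is strictly increasing in $\theta$. Almost surely, the whole path for $F+\theta\psi$ equals that for $F$ when $|\theta|$ is below a positive random bound.
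\item[(iii)] The function $\pi$ maps $\simple$ onto $(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The term $(F-\Lambda)(X_n)$ in (\ref{urnrec}) is eventually zero, so $M_n$ converges. Then $\ex_nU_{n+1}^2=p(1-p)+\bigo(n^{-\alpha})$, and Lemma \ref{ac} shows that $W^F$ has no atoms. Given $w$ and $\epsilon>0$, a state with $|M_n-w|<\epsilon$ can be reached at any large time $n$. From there $\Xi_n<\epsilon$ has positive probability. On this event the path stays where $F=\Lambda$, and $|W^F-w|<2\epsilon$.

(ii) Let $G\in\simple$. Almost surely the $F$-urn visits $\{F\neq G\}$ only finitely often, and $\Upsilon_n\neq F(X_n)$ for all $n$. So $F+\theta(G-F)$ produces the same path as $F$ for all small $|\theta|$. By compactness of the support of $\psi$, we have $F+\theta\psi\in\simple$ for small $|\theta|$. Only strict monotonicity remains.

Let $\pi(n,s)$ be the probability that $W^F>0$ when the urn starts from $S_n=s$. It is non-decreasing in $s$, and it lies in $(0,1)$ by (i). If $\pi(n,s)=\pi(n,s+1)$, then conditioning on one step gives $\pi(n+1,s)=\pi(n+1,s+1)=\pi(n+1,s+2)$. By induction $\pi$ is then constant on the states reachable from $(n,s)$, contrary to L\'evy's zero-one law. Thus $\pi(n,s)<\pi(n,s+1)$. An urn with function $G\geq F$ dominates the urn that uses $G$ at the single state $(n,s)$ and $F$ elsewhere. Hence
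\[ \pi(G)-\pi(F)\geq\pr(S_n^F=s)\,(G-F)(s/n)\,[\pi(n,s+1)-\pi(n,s)], \]
and strict monotonicity follows from the choice of $\psi$.

(iii) Start the $\Lambda$-urn from $S_n=\lceil pn\rceil$. By Lemma \ref{noise}, $\sup_{k\geq n}|X_k-p|\to0$ in probability as $n\to\infty$. The martingale central limit theorem then gives $\pr(W^\Lambda>0)\to1/2$.

Let $G=\max\{\Lambda,p\}$. By domination, from any state with $s\geq pn$ and $n$ large, we have $\liminf M_k^G>0$ with probability at least $1/3$. Such states are visited infinitely often, because $S_n^G-pn$ moves as a centered random walk while it is negative. By L\'evy's law, $\liminf M_k^G>0$ a.s.

Choose $F_\delta\in\simple$ equal to $G$ outside $(p-\delta,p)$. The $G$-urn is below $p$ only finitely often, so it avoids this interval with probability tending to one as $\delta\to0$. Thus $\pi(F_\delta)\to1$. By symmetry $\inf_\simple\pi=0$, and continuity along segments finishes the proof.
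\end{proof}

We now define the bumps. The parameters are $L\geq4$, $a\in(0,1]$, a large integer $N$, and $N_1\in[N,\infty]$. Put
\[ A=2+2/\alpha,\qquad J=\lceil L^{2/\alpha}\rceil,\qquad a_n=a\min\{1,(N_1/n)^\alpha\}. \]
A \emph{site} with denominator $q$ is a fraction $y=s/q$ such that $q\geq N$ is prime and
\[ w(y):=q^\alpha|y-p|\in[1/L,L]. \]
For large $N$ the sites lie in $(0,1)$, so a site determines its denominator. Fix a smooth $\beta:\real\to[0,1]$ with support in $[-1,1]$ and $\beta(0)=1$. Given numbers $u(y)\in[-1,1]$, let
\begin{equation}\label{g}
g(x)=\sum_{\text{sites }y=s/q}u(y)\,a_q\,q^{-\alpha}w(y)^A\,\beta\big(5Jq^2(x-y)\big).
\end{equation}
We write $\|\cdot\|_{\alpha/2}$ for the H\"older norm on $[0,1]$.

\begin{lemma}\label{bumps}
There is a constant $C_L$ such that the following holds for $N\geq N_0(L)$.
\begin{itemize}
\item[(i)] The function $g$ is smooth off $p$ and vanishes for $|x-p|\geq2LN^{-\alpha}$. It satisfies $|g(x)|\leq C_La|x-p|$ and $\|g\|_{\alpha/2}\leq C_La$. If $N_1<\infty$, then $g(x)=\bigo((x-p)^2)$.
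\item[(ii)] Let $x=s/n$ and $w=n^\alpha|x-p|$. If $x$ is a site with denominator $n$, then $g(x)=u(x)a_nn^{-\alpha}w^A$. Otherwise only sites with denominators less than $n$ contribute to $g(x)$. If in addition $w\leq L$, then only the denominators $n/j$ with $2\leq j\leq J$ contribute, and
\begin{equation}\label{echo}
|g(x)|\leq a_nn^{-\alpha}w^A\sum_{j=2}^J\frac{\chi(n/j)}{j^2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y\neq y'$ be sites with denominators $q\leq q'$. If $q'\leq2Jq$, then $|y-y'|\geq1/(2Jq^2)$. Otherwise $|y'-p|\leq2^{-\alpha}q^{-\alpha}/L$, so that $|y-y'|\geq(1-2^{-\alpha})q^{-\alpha}/L$. Hence the terms of (\ref{g}) have disjoint supports when $N$ is large. These supports accumulate only at $p$. A term with denominator $q$ has height at most $a_qL^Aq^{-\alpha}$ and width of order $q^{-2}$, and $|x-p|$ is of order $q^{-\alpha}$ on its support. This gives all the assertions.

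(ii) Suppose that $x$ lies in the support of the term of a site $y$ with denominator $q$. If $x\neq y$, then $1/(nq)\leq|x-y|\leq1/(5Jq^2)$. So $n\geq5Jq$, and
\[ w\geq5^\alpha L^2(1/L-q^{\alpha-2})>L \]
for large $N$. If $x=y$, then $n=jq$ for an integer $j$, and $w=j^\alpha w(y)$. In this case $w\leq L$ forces $j\leq J$. Since $a_q\leq j^\alpha a_n$ and $\alpha A=2\alpha+2$,
\[ a_qq^{-\alpha}w(y)^A\leq j^{2\alpha-\alpha A}a_nn^{-\alpha}w^A=j^{-2}a_nn^{-\alpha}w^A. \qedhere \]
\end{proof}

Suppose that $C_La<\alpha$, and that $F\in\simple$ equals $\Lambda$ for $|x-p|\leq2LN^{-\alpha}$. Call a time $n$ \emph{active} if $X_n$ is a site with denominator $n$. A \emph{controlled urn} adds a white ball with conditional probability $F(X_n)+G_n$, where
\[ G_n=\begin{cases}u_n\,a_nn^{-\alpha}w(X_n)^A&\text{if $n$ is active,}\\ g(X_n)&\text{otherwise,}\end{cases} \]
and $u_n\in[-1,1]$ is adapted. The choice $u_n=u(X_n)$ gives the urn with function $F+g$. Other choices are used in Section \ref{surn}. Put
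\[ v_n=\frac{a_nL^{-A}}{4n\ln n},\qquad \ell_n=\frac{nv_n}{10},\qquad \Omega_N=\{\Xi_m\leq\ell_m/4\text{ for all }m\geq N\}, \]
where $\Xi_m$ is formed from $\xi_{n+1}=S_{n+1}-S_n-F(X_n)-G_n$.

Fix $L$ and $a$. We always have $\ell_m\geq cm^{-\alpha}/\ln m$, and $\ell_m=c/\ln m$ if $N_1=\infty$. So Lemma \ref{noise} gives
\begin{equation}\label{Omega}
\pr(\Omega_N)\to1\ \text{ as }N\to\infty,\quad\text{if }N_1=\infty\text{ or }\alpha<1/4,
\end{equation}
uniformly in all other choices.

\begin{lemma}\label{barrier}
Let $N\geq N_0(L,a)$ and $N\leq N_2\leq\infty$. Consider a path of a controlled urn in $\Omega_N$, and numbers $r_n$, $N\leq n\leq N_2$, with
\[ 2/L\leq|r_n|\leq L/2,\qquad|r_{n+1}-r_n|\leq v_n,\qquad M_N\leq r_N-\ell_N. \]
Suppose that $u_n=-1$ at every active time $n<N_2$ at which $r_n-\ell_n\leq M_n\leq r_n$. Then $M_n\leq r_n$ for $N\leq n\leq N_2$. The mirror statement holds for a lower barrier, with $u_n=1$.
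\end{lemma}

\begin{proof}
All $o$-terms refer to $N\to\infty$ with $L$ and $a$ fixed. Suppose that $n+1$ is the first time at which $M$ exceeds $r$. Let $m>N$ be the least index such that $M_k>r_k-\ell_k$ for $m\leq k\leq n+1$. By (\ref{urnrec}), $|M_{k+1}-M_k|\leq\kappa_k$, and $\kappa_k=o(\ell_k)$ because $\alpha<1/2$. The increments of $r_k$ and $\ell_k$ are also $o(\ell_k)$. Hence
\[ M_m-r_m\leq-\tfrac34\ell_m, \]
and in particular $m\leq n$.

For $m\leq k\leq n$ we have $k^\alpha|X_k-p|=|r_k|(1+o(1))\in[1/L,L]$. Thus $F(X_k)=\Lambda(X_k)$, and every prime $k$ in this range is active with $u_k=-1$. Put $\omega_k=a_k|r_k|^A/k$. By (\ref{echo}),
\[ \kappa_kG_k+v_k\leq\omega_k\Big[(1+o(1))\sum_{j=2}^J\frac{\chi(k/j)}{j^2}-(1-o(1))\chi(k)+\frac1{4\ln k}\Big]\leq\tfrac32\omega_k\Delta_k. \]
With $C$ depending only on $L$, we have $|\omega_{k+1}-\omega_k|\leq C\omega_k/k$ and $k\omega_k/\ln k\leq C\ell_k\leq C\ell_m$. So Lemma \ref{primes} gives $\sum_{k=m}^n(\kappa_kG_k+v_k)\leq\ell_m/4$ for large $N$. The noise contributes at most $\ell_m/4$. Therefore $M_{n+1}-r_{n+1}\leq-\ell_m/4$, a contradiction.
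\end{proof}

Let $\mu$ satisfy (\ref{both}). We can then fix $\pi^*\in(0,1)$ with
\[ \mu((0,\infty))\leq\pi^*\leq\mu([0,\infty)). \]
For $F\in\simple$ with $\pi(F)=\pi^*$, let $T_F$ be the quantile function of $\mu$ composed with the distribution function of $W^F$. By Lemma \ref{simple}(i), $T_F$ is finite and non-decreasing, and $T_F(W^F)$ has law $\mu$. By the choice of $\pi^*$, we have $wT_F(w)\geq0$ for all $w$. Call $F\in\simple$ \emph{$\eta$-good} if $\pi(F)=\pi^*$ and
\[ \pr\big(|T_F(W^F)-W^F|>\eta\big)<\eta. \]
Weak convergence of laws implies a.e.\ convergence of their quantile functions. So $F$ is $\eta$-good as soon as $\pi(F)=\pi^*$ and the law of $W^F$ is close enough to $\mu$ in the Prokhorov metric.

\begin{lemma}\label{stage}
Let $F$ be $\eta$-good and let $\eta',\epsilon>0$. There is an $\eta'$-good function $\tilde F=F+\theta\psi+g$ such that
\[ \pr\Big(\sup_n|M_n^{\tilde F}-M_n^F|>2\eta\Big)<2\eta. \]
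Here $|\theta|\leq\epsilon$, and $g$ is smooth with compact support in $\{0<|x-p|<\epsilon\}$, with $|g(x)|\leq\epsilon|x-p|$ and $\|g\|_{\alpha/2}\leq\epsilon$.
\end{lemma}

\begin{proof}
We may decrease $\epsilon$. Assume that $10\epsilon<\min\{\alpha,\eta\}$, that $F=\Lambda$ and $\psi=0$ within distance $\epsilon$ of $p$, and that Prokhorov distance $4\epsilon$ from $\mu$ is close enough for $\eta'$-goodness. Write $T=T_F$ and $F_\theta=F+\theta\psi$.

By Lemma \ref{simple}(ii) there is $\theta_0\in(0,\epsilon]$ such that all $F_\theta$ with $|\theta|\leq\theta_0$ lie in $\simple$ and, with probability greater than $1-\epsilon$, produce the same path. Choose $\rho\in(0,\epsilon)$ with
\begin{equation}\label{margin}
\pi(F_{-\theta_0})+2\rho<\pi^*<\pi(F_{\theta_0})-2\rho.
\end{equation}

\smallskip\noindent\textbf{Step 1: moving intervals.}
Since $T$ is monotone and the limit laws have no atoms, there are disjoint non-degenerate compact intervals $I_1<\dots<I_d$ in $\real\setminus\{0\}$ with the following properties. Each $I_i$ and each $T(I_i)$ has diameter less than $\epsilon$. For $\theta\in\{0,\pm\theta_0\}$, the variable $W^{F_\theta}$ is interior to some $I_i$ with probability greater than $1-\rho$.

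Let $z_i$ be the midpoint of $I_i$. For small $\epsilon'>0$, the points $T(z_i)+\epsilon'z_i$ are strictly increasing in $i$ and have the signs of the $z_i$. Around them choose disjoint non-degenerate compact intervals $I_1'<\dots<I_d'$ in $\real\setminus\{0\}$, so that every point of $I_i'$ is within $2\epsilon$ of every point of $T(I_i)$. Put
\[ I_i(t)=(1-t)I_i+tI_i',\qquad0\leq t\leq1. \]
For each $t$ these intervals are disjoint. Their lengths are bounded below, and they all lie in $\{3/L\leq|w|\leq L/3\}$ for some $L\geq4$.

\smallskip\noindent\textbf{Step 2: the perturbation.}
Let $\epsilon_*=\min\{\epsilon,1/L\}$ and $N_1=\infty$. Choose $a$ with $C_La\leq\epsilon$ and $2JL^Aa\leq\epsilon_*$. Then take $N$ so large that Lemmas \ref{bumps} and \ref{barrier} apply, that $2LN^{-\alpha}<\epsilon$, and that:
\begin{itemize}
\item[(a)] $\ell_N\leq\epsilon_*$, and $2\ell_N$ is less than the length of every $I_i(t)$;
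\item[(b)] $\pr(\Omega_N)>1-\rho$ for every controlled urn, as (\ref{Omega}) allows;
\item[(c)] for $\theta\in\{0,\pm\theta_0\}$, with probability greater than $1-\rho$, all $M_n^{F_\theta}$ with $n\geq N$ lie in one $I_i$, at distance at least $\ell_N$ from its endpoints.
\end{itemize}
Since $\sum v_n=\infty$, there are $N_2<\infty$ and $0=t_N\leq\dots\leq t_{N_2}=1$ such that the endpoints of $I_i(t_n)$ move by at most $v_n$ from time $n$ to time $n+1$. For a site $y$ with denominator $q<N_2$, let $u(y)=-1$ if $c_q(y-p)$ lies in the upper half of some $I_i(t_q)$. Let $u(y)=1$ if it lies in the remaining half. Put $u(y)=0$ at all other sites. The sum (\ref{g}) is then finite. By Lemma \ref{bumps}(i), $g$ has the required properties, and $F_\theta+g\in\simple$ for $|\theta|\leq\theta_0$.

\smallskip\noindent\textbf{Step 3: the perturbed path.}
Let $|\theta|\leq\theta_0$ and $M=M^{F_\theta+g}$. By Lemma \ref{bumps}(ii), $M_n=M_n^{F_\theta}$ for $n\leq N$. Suppose that $\Omega_N$ occurs for this urn, and that $M_N$ lies in $I_i$ at distance at least $\ell_N$ from the endpoints. We claim that
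\begin{equation}\label{tube}
M_n\in I_i(t_n)\ \text{ for }N\leq n\leq N_2,\qquad|M_n-M_{N_2}|\leq2\epsilon_*\ \text{ for }n\geq N_2.
\end{equation}
The first part is Lemma \ref{barrier}, applied to both endpoints. After time $N_2$, and as long as $n^\alpha|X_n-p|\leq L$, Lemma \ref{bumps}(ii) gives $\kappa_n|g(X_n)|\leq2L^Aa/N_2$ for $n<JN_2$, and $g(X_n)=0$ for $n\geq JN_2$. So the accumulated drift is at most $\epsilon_*$, and so is the noise. The path therefore never leaves the region $n^\alpha|X_n-p|\leq L$, and the second part follows. In particular, $\lim M_n$ has the sign of $I_i$.

\smallskip\noindent\textbf{Step 4: the choice of $\theta$.}
For $\theta=\pm\theta_0$, Step 3 together with (b) and (c) gives $|\pi(F_\theta+g)-\pi(F_\theta)|\leq2\rho$. By (\ref{margin}) and continuity, some $\theta\in(-\theta_0,\theta_0)$ has $\pi(F_\theta+g)=\pi^*$. Let $\tilde F=F_\theta+g$ for this $\theta$.

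With probability greater than $1-3\epsilon$, the $F_\theta$-path equals the $F$-path, the event in (c) holds for the $F$-path, and $\Omega_N$ holds for the $\tilde F$-urn. Then (\ref{tube}) gives
\[ |W^{\tilde F}-T(W^F)|\leq4\epsilon,\qquad\sup_n|M_n^{\tilde F}-M_n^F|\leq|T(W^F)-W^F|+5\epsilon. \]
The first bound shows that $\tilde F$ is $\eta'$-good. The second gives the stated estimate, because $F$ is $\eta$-good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Assume (\ref{both}). By Lemma \ref{simple}(iii) there is $F_0\in\simple$ with $\pi(F_0)=\pi^*$, and it is trivially $2$-good. Lemma \ref{stage} gives, recursively, $2^{1-k}$-good functions $F_k=F_{k-1}+\theta_k\psi+g_k$. We use summable tolerances $\epsilon_k<\alpha$, chosen so small that $F_0+\theta\psi\in\simple$ for $|\theta|\leq\sum\epsilon_k$, and that the $\epsilon_k$-neighborhood of $p$ avoids the supports of $F_0-\Lambda,\psi,g_1,\dots,g_{k-1}$.

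The $F_k$ converge in H\"older norm to
\[ F=F_0+\Big(\sum_k\theta_k\Big)\psi+\sum_kg_k. \]
The $g_k$ have disjoint supports that shrink to $p$. So $F$ is smooth off $p$, and $F(x)-\Lambda(x)=o(|x-p|)$. On the support of $g_k$, the value $F(x)$ lies strictly between $p$ and $x$. Thus $F$ is admissible and has the stated regularity.

Since $F_k\to F$ uniformly, a.s.\ for each fixed $n$ we have $M_n^{F_k}=M_n^F$ for all large $k$. By the Borel--Cantelli lemma, $\sum_k\sup_n|M_n^{F_{k+1}}-M_n^{F_k}|<\infty$ a.s. So the sequence $M^F$ is a uniform limit of convergent sequences. It therefore converges, and its limit is $\lim_kW^{F_k}$, which has law $\mu$.

Conversely, let $F$ be admissible with limit law $\mu$. Choose $\alpha'\in(\alpha,1/2)$, and let $\bar\Lambda$, $\bar M_n$ and $\bar\Xi_n$ be formed with $\alpha'$ in place of $\alpha$. Then $F\geq\bar\Lambda$ on some interval $[p,p+\delta]$. By (\ref{urnrec}), at late times the steps of $\bar M$ are small, and its drift is nonnegative whenever $\bar M\in[0,2]$. For large $n$ the event $\{\bar M_n\geq1,\ \bar\Xi_n<1/4\}$ has positive probability. On it, $\bar M$ cannot descend from $1$ to $1/2$ after time $n$, so $X_k>p$ for all $k\geq n$. Hence $\mu([0,\infty))>0$. The other half-line is treated in the same way.
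\end{proof}

\subsection{Applications to urns with multiple drawings}\label{spoly}

Suppose that at each step we sample $d$ balls with replacement, and add a white ball with a probability that depends on the number of white balls seen. The urn function is then a polynomial. Conversely, every polynomial $[0,1]\to(0,1)$ arises in this way, since its Bernstein coefficients of sufficiently high degree lie in $(0,1)$. An admissible polynomial satisfies (\ref{R1}), so it has a limit law.

\begin{corr}\label{poly}
For fixed $\alpha$, $p$ and initial composition, the limit laws of urns with admissible polynomial urn functions are weakly dense in the set of all probability measures on $\real$.
\end{corr}

\begin{proof}
The laws satisfying (\ref{both}) are dense, and by Lemma \ref{stage} each of them is a limit of laws of $W^F$ with $F\in\simple$. Write such an $F$ as $\Lambda+(x-p)^2R$ with $R$ continuous. Let $P_k=\Lambda+(x-p)^2R_k$, where the polynomials $R_k$ tend uniformly to $R$. Then $P_k$ is admissible for large $k$.

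For fixed $N$, the paths for $P_k$ and $F$ agree up to time $N$ with probability tending to one. By (\ref{urnrec}), the drift of $M_n=M_n^{P_k}$ is at most $Cn^{-1-\alpha}M_n^2$ in absolute value, uniformly in $k$. So if $|M_N|\leq B$, $\Xi_N\leq\epsilon<1/2$ and $N\geq N_0(B,\epsilon)$, then $\sup_{n\geq N}|M_n-M_N|\leq2\epsilon$. Together with Lemma \ref{noise}, this shows that $W^{P_k}\to W^F$ in probability.
\end{proof}

\section{A classification theorem}\label{sclass}

The existence of the limit (\ref{W}) goes back to Major and R\'ev\'esz \cite{MR} for the Robbins--Monro procedure, and Zhang \cite{Zha} gives a general multidimensional version. Such results need a rate of convergence for $\hat\gamma_n$, as in (\ref{R1}). The urn functions of Theorem \ref{real} need not provide one. We now find the limit laws that remain when the rate is imposed.

Fix $\sigma>0$. Call an algorithm \emph{regular} if a.s.\ $X_n\to p$, condition (\ref{R1}) holds, and
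\begin{equation}\label{R2}
\ex_n\hat U_{n+1}^2-\sigma^2=\bigo(|X_n-p|+1/n).
\end{equation}

\begin{theorem}\label{class}
A probability measure $\mu$ on $\real$ is the limit law of a regular algorithm if and only if
\begin{itemize}
\item[(i)] $\mu(\{0\})=0$, in the case $\alpha<1/4$;
\item[(ii)] $\mu$ is absolutely continuous with respect to a countable sum of doubling measures, in the case $\alpha=1/4$;
\item[(iii)] $\mu$ is absolutely continuous, in the case $\alpha>1/4$.
\end{itemize}
In each case the drift can be taken to be $f(x)=-\alpha(x-p)$.
\end{theorem}

The three classes are distinct. Doubling measures have no atoms, and some of them are singular \cite{BA}.

\begin{proof}
Part 1 proves necessity. Parts 2 to 4 construct the algorithms.

\medskip\noindent\textbf{Part 1: necessity.}
Put $\xi_{n+1}=\hat U_{n+1}-\ex_n\hat U_{n+1}$. Since $M_n$ converges, (\ref{rec}) has the form (\ref{S}) for every $\delta\leq\alpha$, with
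\begin{equation}\label{b}
b_{n+1}=\bigo(n^{-1-\alpha}M_n^2+n^{\alpha-2})=\bigo(n^{-1-\alpha}).
\end{equation}
If $\alpha>1/4$, then $-1-\alpha<\alpha-3/2$ and Lemma \ref{ac} applies. If $\alpha=1/4$, then Lemma \ref{doub} applies.

For (i), work on the event $\{W=0\}$ and let $M_n^*=\sup_{k\geq n}|M_k|$. Summing the increments from $k$ to infinity, and using Lemma \ref{noise} and (\ref{b}), we get
\[ M_n^*=\bigo(n^{\alpha-1/2+\epsilon})+\bigo(n^{-\alpha})M_n^*. \]
Take $\epsilon=\alpha/2$. Then $M_n^*=\bigo(n^{3\alpha/2-1/2})$. Since $M_n^2=\bigo(M_n^*)$, it follows that $b_n=\bigo(n^{\alpha/2-3/2})$ on $\{W=0\}$. Lemma \ref{ac}, with $E=\{W=0\}$ and $\delta=\alpha/2$, gives $\pr(W=0)=0$.

\medskip\noindent\textbf{Part 2: following a guide.}
A \emph{guide} consists of a filtration, adapted fair signs $\xi_n=\pm\sigma$ with $\xi_{n+1}$ independent of $\fa_n$, and an adapted sequence $Y_n\to Y$ such that a.s.
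\begin{equation}\label{guide}
Y-Y_n=\sum_{k\geq n}\kappa_k\xi_{k+1}+\bigo(n^{-\alpha}).
\end{equation}
The \emph{law of the guide} is the law of $Y$. We show that if $Y>0$ a.s., then some regular algorithm with linear drift has $W=Y$. The case $Y<0$ is symmetric.

Start from a point $X_1\in(p,1)$. Let $u_n$ be the point of $[-\frac12,\frac12]$ nearest to $(M_n-Y_n)/(\alpha M_n)$, and put
\[ f(x)=-\alpha(x-p),\qquad\gamma_{n+1}=\frac{1+u_n}{n+1},\qquad U_{n+1}=\frac{\iota_n\xi_{n+1}}{1+u_n}. \]
Here $\iota_n=1$ if $M_n\geq Y_n/2$ and both resulting values of $X_{n+1}$ lie in $(p,1)$. Otherwise $\iota_n=0$. Then $X_n$ stays in $(p,1)$, and Definition \ref{def} holds with a constant depending only on $\sigma$. By (\ref{rec}),
\[ M_{n+1}=M_n-\lambda_n(M_n-Y_n)+\kappa_n\iota_n\xi_{n+1},\qquad\lambda_n=\frac{\min\{1,\ \alpha M_n/(2|M_n-Y_n|)\}}{n+1-\alpha}. \]

For large $n$, either $M_n<Y_n/2$ and $M_{n+1}\geq M_n$, or else $M_{n+1}\geq Y/3$. So $\inf M_n>0$, and hence $\inf n\lambda_n>0$. Let $R_n=\sum_{k\geq n}\kappa_k\iota_k\xi_{k+1}$, which tends to zero, and let $e_n=M_n+R_n-Y$. Then
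\[ e_{n+1}=(1-\lambda_n)e_n+\lambda_n(Y_n+R_n-Y). \]
Since $\sum\lambda_n=\infty$, we get $e_n\to0$, that is, $M_n\to Y$.

It follows that eventually $\iota_n=1$ and $\lambda_n=1/(n+1-\alpha)$. The first fact gives (\ref{R2}). By (\ref{guide}) it also gives $Y_n+R_n-Y=\bigo(n^{-\alpha})$, so that
\[ (n+1-\alpha)e_{n+1}=(n-\alpha)e_n+\bigo(n^{-\alpha}). \]
Thus $e_n$, $M_n-Y_n$ and $u_n$ are all $\bigo(n^{-\alpha})$. As $\hat\gamma_{n+1}=\alpha(1+u_n)$ and $X_n-p\sim Yn^{-\alpha}$, this proves (\ref{R1}).

\medskip\noindent\textbf{Part 3: changing the law of a guide.}
We show that $\mu$ is a limit law if $\mu(\{0\})=0$ and $\mu$ is absolutely continuous with respect to a countable sum of laws of guides.

Let $\mu'\leq\mu$ be a nonzero measure. There are a guide with law $\nu$, a Borel subset $E$ of $(0,\infty)$ or of $(-\infty,0)$ with $\nu(E)>0$, and $\epsilon>0$, such that $\epsilon\nu|_E\leq\mu'$. Put
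\[ \tau=\inf\{n:\pr(Y\in E\,|\,\fa_n)<\nu(E)/2\}. \]
Optional stopping gives $\pr(\tau=\infty)>0$. By L\'evy's law, $Y\in E$ on $\{\tau=\infty\}$.

Run countably many independent copies of the guide in their joint filtration. At time $n$, take $Y_n$ and $\xi_{n+1}$ from the first copy whose $\tau$ exceeds $n$. This choice is $\fa_n$-measurable and eventually constant, so the result is a guide. Its law $\lambda$ is the conditional law of $Y$ given $\tau=\infty$. Thus $\lambda$ is the law of a guide of constant sign, and a positive multiple of $\lambda$ lies below $\mu'$.

Now choose recursively laws $\lambda^{(i)}$ of guides of constant sign, and weights $m_i>0$, with
\[ m_i\lambda^{(i)}\leq\mu-\sum_{j<i}m_j\lambda^{(j)}. \]
Take $m_i$ to be at least half the supremum of the possible weights, and stop if nothing is left. If we never stop, then $m_i\to0$, and the preceding paragraph shows that the final remainder is zero. In either case $\mu=\sum m_i\lambda^{(i)}$. Select $i$ with probability $m_i$ at the initial time, and run the corresponding algorithm of Part 2.

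\medskip\noindent\textbf{Part 4: the guides.}
If $\alpha<1/4$, let $Y_n=Y$ for all $n$, where $Y$ has law $\mu$ and is independent of the signs. Lemma \ref{noise} gives (\ref{guide}), since $\alpha-1/2<-\alpha$.

If $\alpha>1/4$, let $Y_n=V+\sum_{k<n}\kappa_k\xi_{k+1}$, where $V$ is normal and independent of the signs. The law of this guide is equivalent to Lebesgue measure.

Let $\alpha=1/4$. It suffices to find a guide whose law is equivalent to a given doubling measure $\nu$. By scaling we may take $\sigma=1$. We use a Doob transform of Brownian motion, as in F\"ollmer \cite{Fol}. Let $H(t,y)=(\nu*\nd_{\sqrt t})(y)$, with $\nu$ normalized so that $H(2,0)=1$. Summing over dyadic annuli and using the doubling property gives
\[ |\partial_yH(t,y)|\leq Ct^{-1}\nu(B(y,\sqrt t))\leq Ct^{-1/2}H(t,y). \]
Put $t(s)=2(1+s)^{-1/2}$. For a Brownian motion $\mathbf B$, solve
\[ dZ_s=(1+s)^{-3/4}\,d\mathbf B_s+(1+s)^{-3/2}\,\partial_y\ln H(t(s),Z_s)\,ds,\qquad Z_0=0. \]
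The drift is smooth and bounded by $C(1+s)^{-5/4}$. So there is a unique strong solution, and it converges as $s\to\infty$. Since $H$ solves the heat equation, Girsanov's theorem shows that $Z_s$ has density $H(t(s),y)\,\nd_{\sqrt{2-t(s)}}(y)$. Hence $Z_\infty$ has law $\nd_{\sqrt2}(y)\,\nu(dy)$, which is equivalent to $\nu$.

Let $\tau_0=0$, and let $\tau_{n+1}$ be the first time after $\tau_n$ at which $\mathbf B$ has moved by $1$. Put $\xi_{n+1}=\mathbf B_{\tau_{n+1}}-\mathbf B_{\tau_n}$ and $Y_n=Z_{\tau_n}$, and use the Brownian filtration at the times $\tau_n$. The increments of $\tau_n$ are i.i.d.\ with mean one and finite variance, so $\tau_n=n+\bigo(n^{2/3})$. The drift therefore contributes $\bigo(n^{-1/4})$ to $Y-Y_n$. The remaining error in (\ref{guide}) is $\sum_{k\geq n}D_k$, where
\[ D_k=\int_{\tau_k}^{\tau_{k+1}}\big[(1+s)^{-3/4}-\kappa_k\big]\,d\mathbf B_s. \]
The series $\sum k^{1/4}D_k$ is a stochastic integral whose integrand is a.s.\ $\bigo(s^{-5/6})$. It has finite quadratic variation, so it converges. Summation by parts gives $\sum_{k\geq n}D_k=o(n^{-1/4})$, and (\ref{guide}) follows.
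\end{proof}

\subsection{On the transition at $\alpha=1/4$ for urns}\label{surn}

The algorithms just constructed use adapted step lengths and auxiliary randomness. The transition itself does not depend on these. An urn is regular, with $\sigma^2=p(1-p)$, if its urn function is admissible and
\begin{equation}\label{quad}
F(x)=\Lambda(x)+\bigo((x-p)^2).
\end{equation}
By Theorem \ref{class}, its limit law has no atoms when $\alpha\geq1/4$, and has a density when $\alpha>1/4$. For smaller $\alpha$ we have the following result. The proof uses Markovian projection, an idea known from Gy\"ongy \cite{Gyo}.

\begin{theorem}\label{TV}
Let $\alpha<1/4$. The total variation closure of the set of limit laws of admissible urn functions satisfying (\ref{quad}) is the set of all laws without an atom at zero.
\end{theorem}

\begin{proof}
One inclusion follows from Theorem \ref{class}. For the other, let $\mu(\{0\})=0$ and $\epsilon>0$. Choose $F\in\simple$ with $|\pi(F)-\mu((0,\infty))|<\epsilon$. Choose $L\geq4$ such that $\mu$ and the law of $W^F$ both give mass greater than $1-\epsilon$ to $O=\{3/L<|w|<L/3\}$. Take $a$ with $C_La<\alpha$, and then $N$ large. Finally take $N_1<\infty$ so large that the numbers $d_n=\sum_{k\geq n}v_k$ satisfy $d_N\geq L$. Note that $d_n\to0$ and $d_n\geq nv_{2n}>\ell_n$.

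Run the $F$-urn until time $N$. Using extra randomness, choose at that time a variable $V$ with law $\mu$, in such a way that $V$ and $M_N$ lie in the same component of $O$ with probability greater than $1-3\epsilon$. Continue as a controlled urn, with
\[ u_n=-\sgn(M_n-V),\qquad u(s/q)=\ex(u_q\,|\,S_q=s)\ \text{ for each site }s/q. \]
Put $u(s/q)=0$ if the conditioning event is null. This definition is not circular. By Lemma \ref{bumps}(ii), the step at time $n$ involves $u(y)$ only for sites with denominators less than $n$.

By construction, $\pr(S_{n+1}=s+1\,|\,S_n=s)=(F+g)(s/n)$ for every reachable state. By induction, $M_n$ has the same law as $M_n^{F+g}$ for every $n$. By Lemma \ref{bumps}(i), $F+g$ is admissible and satisfies (\ref{quad}), so $W^{F+g}$ exists.

Suppose that $\Omega_N$ occurs and that $V,M_N\in(3/L,L/3)$. Apply Lemma \ref{barrier} with the upper barrier $\min\{L/2,V+d_n\}$ and the lower barrier $\max\{2/L,V-d_n\}$. Both stay at distance more than $\ell_n$ from $V$, so the control has the required sign. Hence $M_n\to V$. The negative component is symmetric. By (\ref{Omega}), $M_n\to V$ with probability greater than $1-4\epsilon$.

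For continuous $\varphi:\real\to[0,1]$ it follows that
\[ |\ex\varphi(W^{F+g})-\ex\varphi(V)|=\lim_n|\ex\varphi(M_n)-\ex\varphi(V)|\leq4\epsilon. \]
So the total variation distance between $\mu$ and the law of $W^{F+g}$ is at most $4\epsilon$.
\end{proof}

\section{A theorem on non-normality}\label{stail}

Theorems \ref{real} and \ref{class} both produce normal limits. We now show that the expectation in \cite{Ren11} is correct under a Lipschitz condition on the drift and a uniform condition on the step lengths. The power $1/\alpha$ below cannot be increased, by the tail asymptotics for the elephant random walk in \cite{GLRS}.

\begin{theorem}\label{tail}
Let $X_n$ be a stochastic approximation algorithm. Suppose that $f$ is Lipschitz on $[0,1]$ and differentiable at $p$, and that $f(x)(x-p)<0$ for $x\neq p$. Suppose also that, with deterministic $C$ and $\gamma>0$,
\begin{equation}\label{steps}
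|n\gamma_n-\gamma|\leq C(|X_n-p|+1/n)\quad\text{and}\quad\gamma f'(p)=-\alpha.
\end{equation}
If the limit (\ref{W}) exists a.s., then $\ex\exp(c|W|^{1/\alpha})<\infty$ for some $c>0$. Since $1/\alpha>2$, the limit law is not a normal law with positive variance.
\end{theorem}

\begin{proof}
After rescaling $\gamma_n$, $f$ and $U_n$, we may assume that $\gamma=1$. Note that $|f(x)|\asymp|x-p|$. Put $\Psi(p)=0$ and
\[ \Psi(x)=\exp\Big(-\int_0^x\frac{dy}{|f(y)|}\Big)\ \text{ for }x<p,\qquad\Psi(x)=\exp\Big(-\int_x^1\frac{dy}{|f(y)|}\Big)\ \text{ for }x>p. \]
Then $f\Psi'=-\Psi$, and $\Psi(x)=|x-p|^{1/\alpha+o(1)}$ as $x\to p$. Fix $0<\delta<\min\{\alpha,1-2\alpha\}$, so that
\[ |x-p|\leq C\Psi(x)^\delta,\qquad\Psi(x)/|x-p|^2\leq C\Psi(x)^\delta. \]
Let $V=\Psi\exp(B\Psi^\delta)$, where $B$ is chosen below. Then $fV'=-(1+B\delta\Psi^\delta)V$. The functions $\Psi$ and $V'$ are Lipschitz, with $(V')^2\leq C\Psi^{1+\delta}$ and $|V''|\leq C\Psi^\delta$ a.e.

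Write $\Psi_n=\Psi(X_n)$, $R_n=nV(X_n)$ and $\xi_{n+1}=\hat U_{n+1}-\ex_n\hat U_{n+1}$. By Taylor's formula,
\[ R_{n+1}-R_n\leq V(X_n)\big[1-(n+1)\gamma_{n+1}(1+B\delta\Psi_n^\delta)\big]+V'(X_n)\xi_{n+1}+\frac Cn\Big(\Psi_n+\frac1n\Big)^\delta. \]
By (\ref{steps}), $1-(n+1)\gamma_{n+1}\leq C_1(\Psi_n^\delta+1/n)$, where $C_1$ does not depend on $B$. Also $(n+1)\gamma_{n+1}$ is bounded below. So for large $B$ the square bracket is at most $-\Psi_n^\delta+C_1/n$. Young's inequality then gives
\[ R_{n+1}-R_n\leq-\tfrac12\Psi_n^{1+\delta}+V'(X_n)\xi_{n+1}+Cn^{-1-\delta}. \]
By Hoeffding's lemma, $\ex_n\exp(c(R_{n+1}-R_n))\leq\exp(Cn^{-1-\delta})$ for small $c$. The maximal inequality for positive supermartingales yields
\begin{equation}\label{max}
\pr\Big(\sup_nn\Psi_n>y\Big)\leq Ce^{-cy}.
\end{equation}

It remains to compare $\Psi(x)$ with $|x-p|^{1/\alpha}$. Suppose that $\pr(W>0)>0$. On $\{W>0\}$, Taylor's formula shows that the increment of $\ln(n\Psi_n)$ is
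\[ \ln(1+1/n)-\gamma_{n+1}-\frac{\xi_{n+1}}{(n+1)f(X_n)}+\bigo(n^{2\alpha-2}). \]
The first two terms add up to $\bigo(n^{-1-\alpha})$. Fix $\alpha'\in(\alpha,1/2)$. The third term, multiplied by the indicator of $\{|X_n-p|\geq n^{-\alpha'}\}$, is the increment of an $L^2$-bounded martingale, and on $\{W>0\}$ this indicator is eventually one. So on $\{W>0\}$ the sequence $n\Psi_n$ has a positive finite limit, and hence so does $\Psi(X_n)/(X_n-p)^{1/\alpha}$.

On this event $X_n\to p$ from above and $(X_{n+1}-p)/(X_n-p)\to1$. As $\Psi$ is monotone on $(p,1]$, the function $\Psi(x)/(x-p)^{1/\alpha}$ has a limit $\ell\in(0,\infty)$ as $x\downarrow p$. This limit is deterministic. Thus $W^{1/\alpha}\leq\ell^{-1}\sup_nn\Psi_n$ on $\{W>0\}$. The event $\{W<0\}$ is treated in the same way, and (\ref{max}) completes the proof.
\end{proof}

\subsection{Applications to generalized P\'olya urns}

Theorem \ref{tail} applies to every admissible Lipschitz urn function that has a limit law. In particular, the polynomial urns of Corollary \ref{poly} approximate every law, but none of them has a normal limit with positive variance.

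The theorem also covers the P\'olya urns of \cite{Ren11} in which each color produces the other, whether or not they are balanced. In that model a white draw adds $a$ white and $b$ black balls, and a black draw adds $c$ white and $d$ black balls. Here $a,d\geq0$, and we assume $b,c>0$. The step length is $1/T_n$, where $T_n$ is the number of balls after $n$ draws. The drift is a polynomial of degree at most two with $f(0)=c$ and $f(1)=-b$, so it has a single zero $p$ in $[0,1]$.

Suppose that $\lim\hat\gamma_n=\alpha<1/2$. Then $ad\neq bc$, because a singular replacement matrix gives $\lim\hat\gamma_n=1$ \cite{Ren11}. Every draw changes $T_n[(d-b)X_n+(a-c)(1-X_n)]$ by exactly $ad-bc$. Therefore
\[ \frac n{T_n}=\frac{(d-b)X_n+(a-c)(1-X_n)}{ad-bc}+\bigo(1/n), \]
with a deterministic constant. This gives (\ref{steps}) and (\ref{R1}). So $W$ exists and satisfies the conclusion of Theorem \ref{tail}. For triangular urns, where the drift has a zero on the boundary, $W$ can have infinite moments \cite{Jan}.

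\subsection{A note on what remains open}

\begin{rem}
An admissible urn function with a standard normal limit can be H\"older continuous with exponent $\alpha/2$, but it cannot be Lipschitz. We do not know the critical exponent.
\end{rem}

\begin{rem}
Corollary \ref{poly} identifies the weak closure of the set of limit laws of smooth urn functions, but not the set itself. Likewise, Theorem \ref{class} allows random constants in (\ref{R1}), as \cite{Ren11} does. Under the deterministic bounds of Theorem \ref{tail} the tails are restricted, and we have no exact description.
\end{rem}

\begin{rem}
By Theorem \ref{real}, the limit law of an admissible urn function does not even determine $p$ or $\alpha$. We do not know whether it determines the urn function within the class of analytic functions.
\end{rem}

\end{document}
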